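\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cf}{\mathrm{cf}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Leaving the Edge of Stability: An $\eps^{2/5}$ Lower Bound on~the~Error~of~the~Central~Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

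\begin{document}
\maketitle

\begin{abstract}
For gradient descent on a sharp valley $f=g+\eps h$, Berthier (2026) formally derived an expansion whose leading term is the central flow and whose first correction has order $\eps^{1/2}$. We prove that this accuracy cannot hold in general. We construct a $C^4$-open set of sharp valleys of codimension three in which the multiplier of a central flow drops from rank three to rank two. Near this event, every trajectory of gradient descent deviates from that flow by at least $c\eps^{2/5}$, however it is initialized. The exponent is optimal: for an explicit loss in the set, with noise of size $\eps^2$ added to the iterates, we prove a matching upper bound up to a logarithmic factor, and we show that the deviation persists after the event. For an explicit cubic loss on which the third eigenvalue stays at the threshold with a vanishing multiplier, the exponent is $1/3$, and the self-stabilization system has no bounded solution.
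\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context.} When a neural network is trained by gradient descent with learning rate $\eta$, the largest eigenvalues of the Hessian often rise to $2/\eta$ and then hover there \cite{cohen2021}. Oscillations of the iterates keep them from rising further \cite{damian}. The \emph{central flow} of Cohen et al.~\cite{cohen2025} models the averaged iterates by a gradient flow under the constraint that no eigenvalue exceeds $2/\eta$. Its Lagrange multiplier is a positive semidefinite matrix $\Sigma$, which represents the covariance of the oscillations. The rank of $\Sigma$ changes as eigenvalues join or leave the threshold.

Berthier \cite{berthier} introduced an asymptotic regime for this model. The loss is $f=g+\eps h$, where $g$ has a valley of minimizers and $\eps\to0$. The method of multiple scales then gives the formal expansion
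\begin{equation}\label{eq:expansion}
\text{iterate } k=\text{central flow at time }\eps k\;+\;\eps^{1/2}\times\text{fluctuation}\;+\;\cdots .
\end{equation}
On the timescale $\eps^{1/2}k$, the fluctuation solves a matrix differential equation, the \emph{self-stabilization system}, and the method requires it to be bounded. Berthier also observed that this system generically has no fixed point when several eigenvalues are at the threshold, so that the fluctuations persist.

\paragraph{Problem.} A rigorous version of \eqref{eq:expansion} is proposed in \cite{berthier} as future work. One would expect it to say that gradient descent stays within $O(\eps^{1/2})$ of the central flow, perhaps after choosing a good initialization, adding a little noise, discarding exceptional losses and allowing logarithmic factors. Can such a theorem be true?

\paragraph{Contributions.} We show that it cannot. There is an open set of sharp valleys on which \emph{every} trajectory makes an error of at least $c\eps^{2/5}$ (Theorem~\ref{thm:lower}). The bound also holds under arbitrary perturbations of size $\eps^2$ in the sharp directions. The error arises at an ordinary event of the central flow: three eigenvalues are at the threshold, and the smallest eigenvalue of $\Sigma$ reaches zero at nonzero speed.

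The cause is the persistence of the fluctuations. The first two modes keep exciting the third one, even when the central flow asks it to be silent. Its oscillations produce a drift along the valley which has a sign, and which therefore accumulates.

The exponent $2/5$ is optimal. For an explicit loss in our open set, with noise of size $\eps^2$, the error is $O((\eps\log(1/\eps))^{2/5})$ with high probability (Theorem~\ref{thm:upper}). In this example the distance to the stable valley does have order at most $\eps^{1/2}$, up to a logarithm. The larger error is along the valley, and it remains at least $c\eps^{2/5}$ during a macroscopic time after the event.

\paragraph{Further consequences.} For an open set of coefficients, we show that every solution of the self-stabilization system reaches amplitude $c\min(\sigma^{-1/2},T^{1/3})$ by any large time $T$, where $\sigma\geq0$ is the smallest eigenvalue of $\Sigma$ (Theorem~\ref{thm:ode}). If $\sigma=0$, the bounded fluctuation required in \eqref{eq:expansion} does not exist. This happens for a cubic $g$ and a linear $h$, and the exponent of the error is then $1/3$ (Theorems~\ref{thm:cubic} and~\ref{thm:upper}). None of our results contradicts convergence to the central flow. They limit its rate.

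\paragraph{Outline.} Sec.~\ref{sec:setting} gives the setting, and Sec.~\ref{sec:results} the examples and statements. Sec.~\ref{sec:ode} proves the main estimate, which concerns the self-stabilization system. Sec.~\ref{sec:gd} transfers it to gradient descent. Sec.~\ref{sec:related} discusses related work. The upper bounds are proved in the appendix.

\section{Setting}\label{sec:setting}

We take $\eta=1$; dividing $g$ and $h$ by $\eta$ gives the same iterates at learning rate $\eta$. The parameter is $z=(x,y)\in X\times Y$, with $X=\R^3$ and $Y=\R^7$. Let $\mathcal L$ be the space of pairs $(g,h)$ of $C^4$ functions on the ball $\{|z|\leq1/2\}$ such that
\[
g(0,y)=0,\qquad \nabla_xg(0,y)=0\qquad\text{for all }y,
\]
with the $C^4$ norm. We only use pairs with $\nabla_x^2g\succ0$, for which the valley of minimizers of $g$ is $\{x=0\}$. A \emph{trajectory} is a sequence in the ball such that
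\begin{equation}\label{eq:gd}
z_{k+1}=z_k-\nabla(g+\eps h)(z_k)+(\zeta_k,0),\qquad|\zeta_k|\leq\eps^2 .
\end{equation}
Exact gradient descent is the case $\zeta_k=0$.

Let $U(y)=\nabla_x^2g(0,y)-2\Id$, and let $\Psi(y):Y\to\Sym X$ be the differential of $U$. The stable valley is $\{(0,y):U(y)\preccurlyeq0\}$. As in \cite[Result~3.2]{berthier}, a \emph{central flow} is an absolutely continuous path $y(t)$ such that, for almost every $t$,
\begin{equation}\label{eq:cf}
y'=-\nabla_yh(0,y)-\tfrac12\Psi(y)^*[\Sigma],\qquad U(y)\preccurlyeq0,\quad\Sigma\succcurlyeq0,\quad\langle\Sigma,U(y)\rangle=0
\end{equation}
for some multiplier $\Sigma=\Sigma(t)$. In all our examples $\Psi$ is onto, so the multiplier is unique. We set
\[
K(y)=\Psi(y)\Psi(y)^*,\qquad \Sigma^\circ(y)=-2K(y)^{-1}\Psi(y)[\nabla_yh(0,y)] .
\]
Along a central flow, $U'=\frac12K[\Sigma^\circ-\Sigma]$. Thus $\Sigma=\Sigma^\circ$ while all three eigenvalues are at the threshold. In that phase, the self-stabilization system of \cite[Result~6.1]{berthier} is
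\begin{equation}\label{eq:ss}
\xi'=V\xi,\qquad V'=\tfrac12K[\Sigma-\xi\xi^\top],
\end{equation}
with frozen coefficients $K$ and $\Sigma$. Here $\xi$ and $V$ stand for $(-1)^k\eps^{-1/2}x_k$ and $\eps^{-1/2}U(y_k)$, and time is $\eps^{1/2}k$.

\paragraph{Notations.} We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. We set $\Delta\varphi_k=\varphi_{k+1}-\varphi_k$, $t_\pm=\max(\pm t,0)$ and $U_k=U(y_k)$. A bar denotes complex conjugation. The positive constants $c,C$ may change from line to line and never depend on $\eps$.

\section{Distance to the central flow}\label{sec:results}

\subsection{Two examples}

Write $x=(a,b)\in\CC\times\R$ and $y=(u,w,v,q,\tau)\in\R\times\CC\times\CC\times\R\times\R$. Define $U_*(y)\in\Sym X$ by
\[
x^\top U_*(y)x=u|a|^2+\Re(\bar wa^2)+2b\Re\big((w+v)a\big)+qb^2 .
\]
The map $(u,w,v,q)\mapsto U_*$ is a linear isomorphism onto $\Sym X$, and $\|U_*(y)\|\leq3|y|$. Our losses are built from
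\[
g_*=|x|^2+\tfrac12x^\top U_*(y)x,\qquad h_*=-\tfrac u2-\tau+\tau q,\qquad h_\flat=-\tfrac u2 .
\]
For $g_*$ we have $U=U_*$, and $K$ is a constant invertible operator $K_*$. With $\Sigma_*=\diag(\frac12,\frac12,0)$,
\begin{equation}\label{eq:adjoint}
\Psi^*[xx^\top]=(|a|^2,\;a^2+2b\bar a,\;2b\bar a,\;b^2,\;0),\qquad\Psi^*[\Sigma_*]=(1,0,0,0,0).
\end{equation}

For $(g_*,h_*)$, this gives $\Sigma^\circ(y)=\diag(\frac12,\frac12,-2\tau)$, and
\begin{equation}\label{eq:explicit}
y^\cf(t)=\begin{cases}(0,0,0,0,t)&\text{if }t\leq0,\\ (0,0,0,1-\cosh t,\sinh t)&\text{if }t\geq0\end{cases}
\end{equation}
is a central flow, with $\Sigma(t)=\diag(\frac12,\frac12,2t_-)$. The third eigenvalue leaves the threshold at $t=0$.

For $(g_*,h_\flat)$, the path $y^\cf\equiv0$ is a central flow with $\Sigma=\Sigma_*$. The third eigenvalue stays at the threshold, but its multiplier vanishes.

\subsection{Lower bounds}

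\begin{theorem}\label{thm:lower}
There is a neighborhood of $(g_*,h_*)$ in $\mathcal L$ in which every pair $(g,h)$ has the following properties, for some $\theta_0,c,\eps_0>0$.
\begin{enumerate}[label=(\roman*)]
\item There is a central flow $y^\cf$ on $[-\theta_0,0]$ with $U(y^\cf)=0$. Its multiplier is positive definite for $t<0$ and has rank two at $t=0$. Every central flow that starts close enough to $y^\cf(-\theta_0)$ coincides with $y^\cf$ on $[-\theta_0/2,0]$, after a shift of time.
\item For $\eps\leq\eps_0$, no trajectory stays within distance $c\eps^{2/5}$ of the arc $\{0\}\times y^\cf([-\eps^{1/5},0])$ during $\frac12\eps^{-4/5}$ consecutive steps. In particular, every trajectory satisfies
\[
\max_{-\eps^{1/5}\leq\eps k\leq0}\big|z_k-(0,y^\cf(\eps k))\big|\geq c\,\eps^{2/5}.
\]
\end{enumerate}
\end{theorem}

By (i), the obstruction is met for an open set of starting points of the central flow, as well as for an open set of losses. The second example has a larger error.

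\begin{theorem}\label{thm:cubic}
Consider $(g_*,h_\flat)$ and fix $\theta>0$. There is $c>0$ such that, for small $\eps$, no trajectory stays within distance $c\eps^{1/3}$ of the origin during $\theta/\eps$ consecutive steps.
\end{theorem}

Both results reflect the following property of the self-stabilization system.

\begin{theorem}\label{thm:ode}
There are $\gamma_0,c,T_0>0$ with the following property. Suppose that $\|K-K_*\|+\|\Sigma-\Sigma_*\|\leq\gamma_0$ and that $\Sigma$ has smallest eigenvalue $\sigma\geq0$. Then every solution of \eqref{eq:ss} on $[0,T]$, with $T\geq T_0$, satisfies
\[
\max_{[0,T]}\max(|\xi|,\|V\|)\geq c\min\big(\sigma^{-1/2},T^{1/3}\big).
\]
In particular, if $\sigma=0$, no solution is bounded on $[0,\infty)$.
\end{theorem}

Three modes are needed for the last statement. In dimension at most two, a singular $\Sigma\succcurlyeq0$ equals $\xi_0\xi_0^\top$ for some $\xi_0$, and $(\xi_0,0)$ is then a fixed point.

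\subsection{Optimality of the exponents}

In our two examples, $\{x=0\}$ is invariant under exact gradient descent, and no self-stabilization takes place on it. We use noise to move away from this set.

\begin{theorem}\label{thm:upper}
Consider either $(g_*,h_*)$, with $y^\cf$ given by \eqref{eq:explicit} and $\alpha=2/5$, or $(g_*,h_\flat)$, with $y^\cf\equiv0$ and $\alpha=1/3$. There are $\theta_1,c,C>0$ such that the following holds for small $\eps$. Let the $\zeta_k$ be independent and uniform in the ball of radius $\eps^2$. Start from $z_{k_0}=(0,y^\cf(\eps k_0))$, where $k_0=-\lfloor\theta_1/\eps\rfloor$, and put $\ell=\eps\log(1/\eps)$. With probability at least $1-\eps$:
\begin{enumerate}[label=(\roman*)]
\item $|x_k|\leq C\ell^{1/2}$ and $U_k\preccurlyeq C\ell^{1/2}\Id$ for all $|\eps k|\leq\theta_1$;
\item $|y_k-y^\cf(\eps k)|\leq C\ell^\alpha$ for all $|\eps k|\leq\theta_1$;
\item $q^\cf(\eps k)-q_k\geq c\eps^\alpha$ for all $0\leq\eps k\leq\theta_1$.
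\end{enumerate}
\end{theorem}

The following heuristic explains the exponents. Let $s=-q$ be the gap between the third eigenvalue and the threshold. Persistent fluctuations keep $a$ and $w+v$ of order $\eps^{1/2}$. The mode $b$ is forced by their product and damped at rate $s$, so $b\approx\eps/s$. Each step adds $b^2/2$ to the gap. In the slow time $t=\eps k$, the first example thus behaves like
\begin{equation}\label{eq:heuristic}
s'\approx t+c\,\eps/s^2 .
\end{equation}
The three terms balance at $t\approx\eps^{1/5}$ and $s\approx\eps^{2/5}$. In the second example the term $t$ is absent, and $s\approx\eps^{1/3}$. The main difficulty is to show that no trajectory can avoid the forcing, including trajectories whose fluctuations are much larger than $\eps^{1/2}$.

\section{The third mode cannot be silent}\label{sec:ode}

In this section, $t$ is the time of \eqref{eq:ss}, $\langle\cdot\rangle$ is the average over $[0,T]$, and $\xi=(a,b)\in\CC\times\R$. All constants are absolute.

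\begin{proposition}\label{prop:key}
There is $\gamma\in(0,1)$ with the following property. Let $\rho\geq1$ and $T\geq\rho^2/\gamma$. Let $\xi:[0,T]\to X$ and $V:[0,T]\to\Sym X$ be Lipschitz, with $|\xi|,\|V\|\leq\rho$ and, almost everywhere,
\[
|\xi'-V\xi|\leq\gamma(1+|\xi|),\qquad\big\|V'-\tfrac12K_*[\Sigma_*-\xi\xi^\top]\big\|\leq\gamma(1+|\xi|^2).
\]
Then $\langle b^2\rangle>\gamma^2/\rho^2$.
\end{proposition}

We argue by contradiction. Until the end of the proof, we assume the hypotheses of the proposition together with
\begin{equation}\label{eq:silent}
\langle b^2\rangle\leq\gamma^2/\rho^2 .
\end{equation}
The number $\gamma$ is small, and the constants below do not depend on it.

Write $V=U_*(u,w,v,q)$. Let $H$ be its upper left $2\times2$ block, and set $B=w+v$ and $\phi=\Re(Ba)$. The function $\phi$ is the forcing of $b$, and $|B|\leq\rho$. By \eqref{eq:adjoint},
\[
u'=\tfrac12(1-|a|^2)+O\big(\gamma(1+|\xi|^2)\big),\qquad B'=-\tfrac12a^2-2b\bar a+O\big(\gamma(1+|\xi|^2)\big).
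\]
Averaging the first equation gives $\frac12\leq\langle|a|^2\rangle\leq2$. Moreover, both $|a'-Ha|$ and $|b'-\phi|$ are at most $\rho|b|+\gamma(1+|\xi|)$. Define
\[
\err=|a'-Ha|^2+b^2+|B'+\tfrac12a^2| .
\]
Then \eqref{eq:silent} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:averages}
\langle\err\rangle\leq C\gamma,\qquad\langle|b'-\phi|^2\rangle\leq C\gamma^2,\qquad\langle|a'|^2\rangle\leq C\rho^2 .
\end{equation}
We also have the pointwise bound $|B'|+\|H'\|\leq C(1+|a|^2+b^2)$.

We measure sets of times by their \emph{mass} $M(E)=\int_E|a|^2\,\diff t$. The first lemma says that $B$ is often large when $a$ is. The point is that a nearly constant symmetric matrix, however large, cannot rotate $a$ quickly enough to average out $a^2$.

\begin{lem}\label{lem:coupling}
There is $c_1>0$ such that, for all $s\geq1/2$,
\[
M\{|a|\geq s\}\leq C\,M\{|B|\geq c_1s\}+C\gamma T .
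\]
\end{lem}

\begin{proof}
We may assume $s\leq\rho$. Let $\mu>0$ be a small absolute constant and $c_1=\mu/200$. Until the last paragraph, the constants $C$ do not depend on $\mu$. Consider the measures
\[
\omega=(|a|^2+s^2)\,\diff t,\qquad\nu=\big(\err+|a|^2\mathbf 1_{\{|B|\geq c_1s\}}\big)\,\diff t .
\]
Suppose that $|a(t_0)|\geq s$, and that $I=I_-\cup I_+\subset[0,T]$, where the interval $I_-$ ends at $t_0$, the interval $I_+$ starts at $t_0$, and $\omega(I_\pm)=\mu s$. We claim that
\begin{equation}\label{eq:claim}
\nu(I)\geq\mu^2s .
\end{equation}

We may assume $\int_I\err\leq\mu^2s$. Since $|I|\leq2\mu/s$ and $M(I)\leq2\mu s$, the oscillation of $H$ on $I$ is at most $C\mu s$, and $\int_I|a|\leq2\mu$. Hence
\[
\int_I|a'-H(t_0)a|\leq C\mu^2s+|I|^{1/2}(\mu^2s)^{1/2}\leq C\mu^{3/2}s .
\]
Let $e^{i\varphi},ie^{i\varphi}$ be eigenvectors of $H(t_0)$, with eigenvalues $\lambda_1,\lambda_2$. Define $p=e^{i\varphi}(p_1+ip_2)$, where $p_j'=\lambda_jp_j$. We match $p_j$ with the corresponding coordinate of $a$ at the left end of $I$ if $\lambda_j\leq0$, and at the right end otherwise. The kernels in Duhamel's formula are then bounded by one, so
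\[
\sup_I|a-p|\leq C\mu^{3/2}s\leq s/4,\qquad\int_I|a^2-p^2|\leq C\mu^{5/2}s .
\]
The function $|p|^2$ is convex. On one of the intervals $I_\pm$ we therefore have $|p|\geq|p(t_0)|\geq3s/4$, and thus $|a|\geq s/2$. It follows that $M(I)\geq\mu s/5$.

The imaginary part $2p_1p_2$ of $e^{-2i\varphi}p^2$ has constant sign. Its real part $p_1^2-p_2^2$ changes sign at most once. Thus $\int_I|p|^2\leq3\sup_J|\int_Jp^2|$, where $J$ ranges over the subintervals of $I$. As $\int_I|B'+p^2/2|\leq C\mu^2s$, we obtain
\[
\osc_IB\geq\mu s/30-C\mu^2s\geq\mu s/40 .
\]
Choose a point of $I$ at which $|B|\geq\mu s/80$, and a subinterval $J\subset I$ containing it with $M(J)=\mu s/100$. On $J$,
\[
|B|\geq\mu s/80-\mu s/200-\mu^2s\geq c_1s .
\]
Hence $\nu(I)\geq\mu s/100$, which proves \eqref{eq:claim}.

Now fix $\mu$, and cut $[0,T]$ into consecutive intervals $J_1,\dots,J_n$ of $\omega$-measure $\mu s$, the last one possibly smaller. If $2\leq i\leq n-2$ and $J_i$ meets $\{|a|\geq s\}$, then \eqref{eq:claim} gives $\nu(J_{i-1}\cup J_i\cup J_{i+1})\geq\mu M(J_i)$. Summing over $i$,
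\[
M\{|a|\geq s\}\leq3\mu^{-1}\nu([0,T])+3\mu s .
\]
We conclude by \eqref{eq:averages} and $s\leq\rho\leq\gamma T$.
\end{proof}

A large coupling $B$ does not force $b$ if $\Re(Ba)=0$. The next lemma rules out staying in this configuration: a function of $B$ would increase steadily, whereas $B$ is bounded.

\begin{lem}\label{lem:forcing}
For all $\beta\geq c_1/2$ and $s>0$,
\[
M\{|B|\geq\beta\}\leq C\,M\{|a|>s\}+C\gamma T\Big(1+\frac{s^2}{\beta^2\rho}\Big).
\]
\end{lem}

\begin{proof}
Let $D=\beta^2+|B|^2$ and $G(B)=\Re(B^3)/D$. Then $|G|\leq|B|$ and $|\nabla G|\leq5$. Since $\Re((Ba)^2)=2\phi^2-|Ba|^2$, the derivative of $G$ in the direction $-a^2$ is
\[
-\frac{3\Re((Ba)^2)}D+\frac{2\Re(B^3)\Re(\bar Ba^2)}{D^2}\geq\frac{3|Ba|^2-6\phi^2}D-\frac{2|Ba|^2}D=\frac{|Ba|^2-6\phi^2}D .
\]
We integrate the time derivative of $G(B)$ and use \eqref{eq:averages} and $\rho\leq\gamma T$. This gives
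\begin{equation}\label{eq:virial}
\frac12M\{|B|\geq\beta\}\leq\int_0^T\frac{|Ba|^2}D\leq6\int_0^T\frac{\phi^2}D+C\gamma T .
\end{equation}

To bound the last integral, we test the equation of $b$. The map $\pi(a)=a\min(1,s^2/|a|^2)$ is $1$-Lipschitz, with $|\pi(a)|\leq|a|$ and $|\pi(a)||a|^2\leq s^2|a|$. Let $\psi=\Re(B\pi(a))/D$. The product $\psi\phi$ is nonnegative, and it equals $\phi^2/D$ where $|a|\leq s$. As $\phi^2/D\leq|a|^2$,
\begin{equation}\label{eq:test}
\int_0^T\frac{\phi^2}D\leq M\{|a|>s\}+\int_0^T\psi\phi .
\end{equation}
Since $\beta\geq c_1/2$, we have $|\psi|\leq C|a|$ and
\[
|\psi'|\leq\frac{|a'|}\beta+\frac{3|\pi(a)||B'|}{\beta^2}\leq C\Big(|a'|+|a|+\rho b^2+\frac{s^2}{\beta^2}|a|\Big).
\]
Integrating by parts,
\[
\int_0^T\psi\phi=[\psi b]_0^T+\int_0^T\psi(\phi-b')-\int_0^T\psi'b .
\]
The first term is at most $C\rho^2\leq C\gamma T$. The second is at most $C\gamma T$ by \eqref{eq:averages}. For the third, \eqref{eq:silent} and \eqref{eq:averages} give
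\[
\langle|a'b|\rangle\leq C\gamma,\qquad\langle|ab|\rangle\leq C\gamma/\rho,\qquad\langle\rho|b|^3\rangle\leq\gamma^2 .
\]
Substituting these bounds in \eqref{eq:test} and \eqref{eq:virial} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $m(s)=M\{|a|\geq s\}/T$. The two lemmas imply that, for $s_2\geq s_1\geq1/2$,
\[
m(s_1)\leq Cm(s_2)+C\gamma\Big(1+\frac{s_2^2}{s_1^2\rho}\Big).
\]
As $m(2\rho)=0$, the choice $(s_1,s_2)=(\rho^{1/2},2\rho)$ gives $m(\rho^{1/2})\leq C\gamma$. The choice $(1/2,\rho^{1/2})$ then gives $m(1/2)\leq C\gamma$. But $m(1/2)\geq\langle|a|^2\rangle-1/4\geq1/4$, a contradiction for small $\gamma$.
\end{proof}

The equation of $V$ also prescribes the average of $b^2$. Comparing the two gives the estimate that we use in the rest of the paper.

\begin{coro}\label{cor:amplitude}
There are $\gamma_1,c_2>0$ with the following property. Suppose that $\|K-K_*\|+\|\Sigma-\Sigma_*\|\leq\gamma_1$ and that $\Sigma$ has smallest eigenvalue $\sigma\geq0$. Let $\rho\geq1$, and let $(\xi,V)$ be Lipschitz on $[0,T]$, with $|\xi|,\|V\|\leq\rho$ and, almost everywhere,
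\[
|\xi'-V\xi|\leq\gamma_1(1+|\xi|),\qquad\big\|V'-\tfrac12K[\Sigma-\xi\xi^\top]\big\|\leq\delta(1+|\xi|^2).
\]
Then $\rho^2(\sigma+\delta+\rho/T)\geq c_2$.
\end{coro}

\begin{proof}
Suppose not. Then $\delta\leq c_2$ and $\rho^2/T\leq c_2$. The smallest eigenvalue of $\Sigma_*$ is simple. After a rotation of $X$ within $C\gamma_1$ of the identity, we may thus assume $\Sigma e_3=\sigma e_3$. The rotated coefficients are within $C\gamma_1$ of $(K_*,\Sigma_*)$. For small $\gamma_1$ and $c_2$, Proposition~\ref{prop:key} applies and gives $\langle b^2\rangle>\gamma^2/\rho^2$.

On the other hand, averaging the equation of $V$ and inverting $K$ gives
\[
\|\langle\xi\xi^\top\rangle-\Sigma\|\leq C\big(\rho/T+\delta+\delta\langle|\xi|^2\rangle\big).
\]
Taking the trace shows that $\langle|\xi|^2\rangle\leq C$. Hence $\langle b^2\rangle\leq\sigma+C(\delta+\rho/T)\leq Cc_2/\rho^2$, a contradiction for small $c_2$.
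\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Apply the corollary with $\delta=0$ and $\rho=\max(1,\max|\xi|,\max\|V\|)$. We get $\rho\geq c\min(\sigma^{-1/2},T^{1/3})$. As $\sigma\leq\gamma_0$, the right-hand side exceeds one if $\gamma_0\leq\gamma_1$ is small and $T_0$ is large.
\end{proof}

\section{Lower bounds for gradient descent}\label{sec:gd}

\begin{proposition}\label{prop:window}
Let $(g,h)\in\mathcal L$ and $|y_*|\leq1/4$. Suppose that $U(y_*)=0$, that $\Sigma^\circ(y_*)$ has smallest eigenvalue zero, and that
\[
\|K(y_*)-K_*\|+\|\Sigma^\circ(y_*)-\Sigma_*\|\leq\gamma_1 .
\]
There is $c_0>0$ with the following property. If $\eps^{1/2}\leq\delta_1\leq\delta_2$ and a trajectory satisfies
\[
|x_k|\leq\delta_1,\qquad\|U_k\|\leq\delta_1,\qquad|y_k-y_*|\leq\delta_2\qquad(0\leq k\leq N),
\]
then
\begin{equation}\label{eq:window}
\delta_1^2\Big(\delta_2+\frac{\delta_1}{\eps N}\Big)\geq c_0\,\eps .
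\end{equation}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:window} fails. Then $\delta_2\leq c_0$, which we take small. The implicit constants below depend on $(g,h)$ but not on $c_0$. Put $\lambda_k=\delta_1(\eps+|x_k|^2)$ and
\[
P(x,y)=\tfrac12\nabla_x^3g(0,y)[x,x]+\eps\nabla_xh(0,y).
\]
Since $|x_k|^3+\eps|x_k|+\eps^2=O(\lambda_k)$, Taylor's formula in $x$ gives
\begin{align*}
x_{k+1}&=-(\Id+U_k)x_k-P(z_k)+O(\lambda_k),\\
\Delta y_k&=-\eps\nabla_yh(0,y_k)-\tfrac12\Psi(y_k)^*[x_kx_k^\top]+O(\lambda_k).
\end{align*}
As $U$ is $C^2$ and $|\Delta y_k|^2=O(\lambda_k)$, it follows that
\[
\Delta U_k=\tfrac12K(y_k)\big[\eps\Sigma^\circ(y_k)-x_kx_k^\top\big]+O(\lambda_k).
\]

We remove $P$ by a change of variables. We have $x_{k+1}=-x_k+O(\delta_1|x_k|+\eps)$, and $P$ is even in $x$. Hence $P(z_{k+1})=P(z_k)+O(\lambda_k)$. The variable $\hat x_k=x_k+P(z_k)/2$ therefore satisfies
\[
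\hat x_{k+1}=-(\Id+U_k)\hat x_k+O(\lambda_k),\qquad\hat x_k\hat x_k^\top=x_kx_k^\top+O(\lambda_k).
\]
Let $\xi_k=(-1)^k\eps^{-1/2}\hat x_k$ and $V_k=\eps^{-1/2}U_k$. Both are bounded by $\rho=2\delta_1\eps^{-1/2}$, and $\lambda_k\leq C\eps\delta_1(1+|\xi_k|^2)$. Since $K$ and $\Sigma^\circ$ are Lipschitz near $y_*$,
\begin{align*}
\eps^{-1/2}\Delta\xi_k&=V_k\xi_k+O\big(\delta_1\rho(1+|\xi_k|)\big),\\
\eps^{-1/2}\Delta V_k&=\tfrac12K(y_*)\big[\Sigma^\circ(y_*)-\xi_k\xi_k^\top\big]+O\big(\delta_2(1+|\xi_k|^2)\big).
\end{align*}

Interpolate linearly with time step $\eps^{1/2}$, on $[0,T]$ with $T=\eps^{1/2}N$. Within one step, $\xi$ changes by $O(\delta_1(1+|\xi_k|))$ and $V$ changes by $O(\eps^{1/2}\rho^2)=O(\delta_1\rho)$. The same two estimates thus hold for $\xi'$ and $V'$ at almost every time. As $\delta_1\rho\leq\delta_2\rho^2\leq4c_0$, Corollary~\ref{cor:amplitude} applies with $\sigma=0$ and $\delta=C\delta_2$. It gives
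\[
c_2\leq\rho^2(C\delta_2+\rho/T)\leq Cc_0,
\]
a contradiction for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) If $(g,h)$ is close to $(g_*,h_*)$ in $\mathcal L$, then $U$ is $C^2$-close to $U_*$. Also, $K$ and $\Sigma^\circ$ are $C^1$-close to $K_*$ and $\diag(\frac12,\frac12,-2\tau)$. By the implicit function theorem, $\Gamma=\{U=0\}$ is, near the origin, a curve $C^1$-close to the $\tau$-axis. Along $\Gamma$, the smallest eigenvalue of $\Sigma^\circ$ is simple and $C^1$-close to $-2\tau$. It vanishes transversally at a point $y_*$ close to the origin, which satisfies the assumptions of Proposition~\ref{prop:window}.

The vector field $-\nabla_yh-\frac12\Psi^*[\Sigma^\circ]$ takes values in $\ker\Psi$. It is therefore tangent to $\Gamma$, where it is close to the unit vector in the $\tau$ direction. Let $y^\cf$ be its integral curve with $y^\cf(0)=y_*$. For small $t<0$ we have $\Sigma^\circ(y^\cf(t))\succ0$, so $y^\cf$ solves \eqref{eq:cf} on some interval $[-2\theta_0,0]$.

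Consider now any central flow $y$, with multiplier $\Sigma$. The function $s\mapsto\langle U(y(s)),\Sigma(t)\rangle$ is maximal at $s=t$. Hence $\langle y',\Psi^*[\Sigma]\rangle=0$ and $|y'|\leq|\nabla_yh|$ almost everywhere. The quantity $D=\langle U,K^{-1}U\rangle$ then satisfies
\[
D'=\langle U,\Sigma^\circ-\Sigma\rangle+O(\|U\|^2)=\langle U,\Sigma^\circ\rangle+O(\|U\|^2).
\]
Since $U\preccurlyeq0$, we get $D'\leq-cD^{1/2}$ near any point of $\Gamma$ at which $\Sigma^\circ\succ0$. A central flow starting at a small distance $d$ from $y^\cf(-\theta_0)$ thus reaches $\Gamma$ in time $O(d)$. It stays on $\Gamma$ while $\Sigma^\circ\succ0$, with multiplier $\Sigma^\circ$, and so it follows $y^\cf$.

(ii) Suppose that a trajectory stays within $\kappa\eps^{2/5}$ of the arc during $N\geq\frac12\eps^{-4/5}$ steps, where $\kappa\leq1$. For small $\eps$, Proposition~\ref{prop:window} applies with $\delta_1=C\kappa\eps^{2/5}$ and $\delta_2=C\eps^{1/5}$. It gives $C\kappa^2\eps\geq c_0\eps$, which is false for small $\kappa$.
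\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Suppose that a trajectory stays within $\kappa\eps^{1/3}$ of the origin during $N\geq\theta/\eps$ steps. Proposition~\ref{prop:window}, with $y_*=0$ and $\delta_1=\delta_2=3\kappa\eps^{1/3}$, gives $27\kappa^3(1+1/\theta)\geq c_0$. This is false for small $\kappa$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Models of the edge of stability.} The closest work is \cite{berthier}. The sharp valley regime, the system \eqref{eq:ss} and the observation that it has no fixed point when $\Sigma$ has rank at least two all come from that paper. Our $g_*$ is a three-mode relative of its two-mode numerical example. Damian, Nichani and Lee \cite{damian} compare gradient descent with a constrained trajectory when one eigenvalue is critical. Triggiano \cite{triggiano} proves averaging principles leading to the central flow, including one for gradient descent on a structured class of losses, again with a single critical eigenvalue. The mechanism studied here needs three eigenvalues and does not occur in those settings. The models of \cite{regis,marion} keep the amplitude of the oscillations as a dynamical variable; our theorems make no claim about their accuracy. We know of no earlier lower bound of order larger than $\eps^{1/2}$ that holds for all trajectories.

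\paragraph{Delayed loss of stability.} Gradient descent can overshoot the threshold when $x$ has become exponentially small \cite[Remark~4.3]{berthier}. This is a form of bifurcation delay \cite{neishtadt,baesens}, studied for optimizers by Itin \cite{itin}. It concerns eigenvalues arriving at the threshold, depends on the initialization, and is reduced by noise. Our obstruction concerns a departing eigenvalue and holds for every initialization. It is still present in Theorem~\ref{thm:upper}, where noise limits the overshoot to $O(\ell^{1/2})$.

\paragraph{Regularized folds.} The heuristic equation \eqref{eq:heuristic} is of the type found by Kristiansen \cite{kristiansen} near the visible fold of a regularized piecewise smooth planar system. There, a regularization of width $\delta$ with algebraic tails of order $j$ displaces the outgoing orbit on the scale $\delta^{2j/(2j+1)}$. The values $\delta=\eps^{1/2}$ and $j=2$ give our exponent. In that theory the tail is part of the model. Here it is generated by the fluctuations, and Proposition~\ref{prop:key} shows that they cannot fail to generate it.

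\paragraph{Escape by noise.} The comparison of two noisy trajectories in Appendix~\ref{app:confinement} adapts the argument of Jin et al.~\cite{jin} for escaping saddle points.

\section{Conclusion}

The persistent fluctuations at the edge of stability limit the accuracy of the central flow. A convergence theorem that covers a dense set of sharp valleys, and allows the multiplier to lose rank, cannot have a rate better than $\eps^{2/5}$. A theorem that covers all valleys with $\Psi$ onto cannot have a rate better than $\eps^{1/3}$.

Our upper bounds are proved for two explicit losses with noise, and our open set is a small neighborhood of one of them. We do not know whether $2/5$ is the exponent at a generic transition from rank $n+1$ to rank $n\geq2$. Another open question is whether the early departure of eigenvalues from the threshold can be measured in neural networks.

\newpage
\appendix
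\begin{center}\textsc{\Large Appendix}\end{center}

We prove Theorem~\ref{thm:upper}. Let $\chi=1$ for $h_*$ and $\chi=0$ for $h_\flat$. Omitting the index $k$ where possible, the iteration is
\begin{gather*}
x_{k+1}=-(\Id+U_k)x_k+\zeta_k,\qquad\Delta u=\tfrac12(\eps-|a|^2),\qquad\Delta w=-\tfrac12a^2-b\bar a,\\
\Delta v=-b\bar a,\qquad\Delta q=-\tfrac12b^2-\chi\eps\tau,\qquad\Delta\tau=\chi\eps(1-q).
\end{gather*}
The constant $\theta_1\leq1/100$ is small, and $\eps$ is taken small after all constants have been fixed. Let $k_*$ be the first index at which $|y_k|>1/20$ or $k=\lfloor\theta_1/\eps\rfloor$.

\section{Distance to the stable valley}\label{app:confinement}

\begin{lem}\label{lem:confinement}
Let $p=A\ell^{1/2}$, where $A$ is a large enough constant, and let $r=20p$. With probability at least $1-\eps$,
\begin{equation}\label{eq:confined}
|x_k|\leq r\quad\text{and}\quad U_k\preccurlyeq r\Id\qquad\text{for }k_0\leq k\leq k_* .
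\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal K=\{y:U_*(y)\preccurlyeq-p\Id\}$ and $D_k^2=\frac12|x_k|^2+\dist(y_k,\mathcal K)^2$. It suffices to prove $D_k\leq6p$. Since $U_*(1,0,0,1,0)=\Id$,
\begin{equation}\label{eq:dist}
\dist(y,\mathcal K)\leq\sqrt2\,\big(\lambda_{\max}(U_*(y))+p\big)_+ .
\end{equation}
In particular $D_{k_0}\leq5p$. Note also that $p^3=o(\eps)$.

\paragraph{One step.} Suppose that $D_k\leq6p$ and $|y_k|\leq1/10$. Let $y^\sharp$ be the projection of $y_k$ onto $\mathcal K$, and let $U^\sharp=U_*(y^\sharp)$. Then $-\frac12\Id\preccurlyeq U^\sharp\preccurlyeq-p\Id$, and
\begin{align*}
|y_{k+1}-y^\sharp|^2-|y_k-y^\sharp|^2&=-x^\top(U_k-U^\sharp)x+O(\eps p),\\
\tfrac12\Delta|x|^2&=x^\top U_kx+\tfrac12|U_kx|^2+O(\eps^2).
\end{align*}
Moreover, $\frac12|U_kx|^2\leq|U^\sharp x|^2+Cp^4$ and $x^\top U^\sharp x+|U^\sharp x|^2\leq-\frac p2|x|^2$. Therefore
\begin{equation}\label{eq:onestep}
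D_{k+1}^2\leq D_k^2-\tfrac p2|x_k|^2+C\eps p .
\end{equation}

\paragraph{One window.} Let $\beta$ be a small constant, and cut time into windows of $N=\lfloor\beta^2p/\eps\rfloor$ steps. Consider a window starting at $n<k_*$ with $D_n\leq5p$. By induction and \eqref{eq:onestep}, we have $D_k\leq6p$ throughout the window, and $y$ moves by $O(Np^2)=o(1)$. We want to show that $D_{n+N}\leq5p$. Call the window \emph{quiet} if
\[
\sum_{n\leq k<n+N}|x_k|^2\leq\beta p .
\]
If it is not quiet, then $D_{n+N}^2\leq D_n^2-\beta p^2/2+C\beta^2p^2\leq D_n^2$.

In a quiet window, $|y_k-y_n|\leq C\beta p$ throughout, and $|x_j|\leq p$ for some $j$. If also $\lambda_{\max}(U_n)\leq p$, then \eqref{eq:dist} gives $D_j\leq4p$, and \eqref{eq:onestep} gives $D_{n+N}\leq5p$. It remains to show that a quiet window is unlikely when $\lambda_{\max}(U_n)>p$.

\paragraph{Escape.} Fix $z_n$ and all $\zeta_k$ with $k>n$. Let $e$ be a unit top eigenvector of $U_n$. Suppose that two values of $\zeta_n$, differing by $\lambda e$, both give quiet windows. Denote the trajectories by $z$ and $\tilde z$. Choose $\mu\in[p/8,7p/8]$ at distance at least $p/8$ from the three eigenvalues of $U_n$, and set
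\[
L=\frac{\Id+U_n}{1+\mu},\qquad\varphi_k=(-1)^k(1+\mu)^{n+1-k}(x_k-\tilde x_k).
\]
Let $\|\cdot\|_2$ be the $\ell^2$ norm over $n<k<n+N$. We have $y_{n+1}=\tilde y_{n+1}$ and
\[
|y_{k+1}-\tilde y_{k+1}|\leq(1+\eps)|y_k-\tilde y_k|+C(|x_k|+|\tilde x_k|)|x_k-\tilde x_k| .
\]
Quietness and the Cauchy--Schwarz inequality give
\[
(1+\mu)^{n+1-k}|y_k-\tilde y_k|\leq C(\beta p)^{1/2}\|\varphi\|_2 .
\]
Subtracting the two recursions for $x$, we obtain $\varphi_{k+1}=L\varphi_k+\psi_k$, where
\[
|\psi_k|\leq C\beta p|\varphi_k|+C(\beta p)^{1/2}\|\varphi\|_2|\tilde x_k|,\qquad\text{so that}\quad\|\psi\|_2\leq C\beta p\|\varphi\|_2 .
\]

Let $Q(\varphi)=|\Pi_+\varphi|^2-|\Pi_-\varphi|^2$, where $\Pi_\pm$ are the spectral projections of $L$ for the eigenvalues above and below one. These eigenvalues lie in $(0,2)$, at distance at least $p/16$ from one. Hence
\[
Q(\varphi_{k+1})\geq Q(\varphi_k)+\tfrac p{16}|\varphi_k|^2-4|\varphi_k||\psi_k|-|\psi_k|^2 .
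\]
For small $\beta$, summing gives $Q(\varphi_{n+N})\geq Q(\varphi_{n+1})=\lambda^2$. If $A$ is large, it follows that
\[
|\lambda|\leq|\varphi_{n+N}|\leq(1+\mu)^{1-N}\leq\exp(-c\beta^2p^2/\eps)\leq\eps^5 .
\]
The values of $\zeta_n$ that give a quiet window thus meet each line parallel to $e$ in a set of diameter at most $\eps^5$. They have probability at most $\eps^3$. A union bound over at most $1/\eps$ windows completes the proof.
\end{proof}

\section{Error along the valley}\label{app:tracking}

From now on we assume \eqref{eq:confined}; the rest of the proof is deterministic. Let $R=A_1r^{2\alpha}$, where $A_1\geq1$ is a large constant. Thus $r=o(R)$. The constants in the first four steps do not depend on $A_1$ or $\theta_1$. Set
\[
d_k=q^\cf(\eps k)-q_k,\qquad\vartheta_k=\tau_k-\tau^\cf(\eps k),\qquad s_k=R-q^\cf(\eps k),
\]
and $W=u^2+|w|^2+|v|^2$. The sequence $s_k$ is nondecreasing, and $R\leq s_k\leq R+\theta_1^2$.

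\paragraph{Step 1: the slow variables.} We have
\begin{equation}\label{eq:d}
\Delta d=\tfrac12b^2-\chi\eps(\eps k)_-+\chi\eps\vartheta+O(\eps^2),\qquad\Delta\vartheta=\chi\eps d+O(\eps^2).
\end{equation}
For $k\leq0$, $d=-q\geq-r$, and hence $\vartheta\geq-Cr$. For $k\geq0$, the quantity $m_k=\max((d_k)_-,(\vartheta_k)_-)$ satisfies $m_{k+1}\leq(1+\eps)m_k+C\eps^2$. Therefore
\begin{equation}\label{eq:below}
d_k\geq-Cr,\qquad\vartheta_k\geq-Cr\qquad(k\leq k_*).
\end{equation}
Let $k_1$ be the first index at which $d_k>2R$ or $k=k_*$. In Steps 2 and 3 we consider only $k\leq k_1$. In this range, $d\leq3R$, $|q|\leq3s$ and $\vartheta\leq7\theta_1R$.

\paragraph{Step 2: a bound on $W$.} The iteration gives
\begin{equation}\label{eq:increments}
\begin{aligned}
\tfrac12\Delta|x|^2&\leq x^\top Ux+q^2b^2+CW|x|^2+Cr^4,\\
\Delta(u^2)&=\eps u-u|a|^2+O(r^4),\\
\Delta|w|^2&=-\Re(\bar wa^2)-2b\Re(wa)+O(r^4),\\
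\Delta|v|^2&=-2b\Re(va)+b^2|a|^2 .
\end{aligned}
\end{equation}
Also $\Delta[(q+r)_+^2]\leq-(q+r)_+b^2+C\eps r$. Define
\[
E=\tfrac12|x|^2+(u+r)^2+|w|^2+|v|^2+(q+r)_+^2 .
\]
For $-1/2\leq q\leq r$ we have $q+q^2-(q+r)_+\leq-r/2$. Since $r^4=o(\eps r)$, adding the increments gives
\[
\Delta E\leq\eps(u+C_1r)+(C_1W-r/2)|x|^2
\]
for some constant $C_1$. The condition $U\preccurlyeq r\Id$ implies
\begin{equation}\label{eq:psd}
|w|\leq r-u,\qquad|w+v|^2\leq(r-u+|w|)(r-q).
\end{equation}
Hence there is $C_2$ such that $E\leq C_2rs$ whenever $u\geq-C_1r$.

We show by induction that $E_k\leq(C_2+1)rs_k$. This holds at $k_0$, where $E=2r^2$. If it holds at $k$, then $C_1W\leq r/2$ provided $\theta_1$ is small, so $\Delta E\leq\eps(u+C_1r)$. If $u<-C_1r$, then $E$ decreases. Otherwise $E_{k+1}\leq C_2rs_k+C\eps r\leq(C_2+1)rs_k$. This completes the induction, and proves
\begin{equation}\label{eq:W}
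W_k\leq Crs_k .
\end{equation}

\paragraph{Step 3: the third mode away from the threshold.} Suppose that $-q_k\geq s_k/2$ for $m\leq k<n$, where $n\leq k_1$. We claim that
\begin{equation}\label{eq:detached}
\sum_{k=m}^{n-1}b_k^2\leq Cr+Cr^2\sum_{k=m}^{n-1}\frac\eps{s_k^2},\qquad W_n\leq Crs_m+Cr^2\sum_{k=m}^{n-1}\frac\eps{s_k}.
\end{equation}

Let $F=\frac12|x|^2+(u+C_3r)^2+|w|^2+r^2$. In this range $q+q^2\leq-s/4$, so \eqref{eq:increments} gives
\[
\Delta F\leq\eps(u+C_3r)-C_3r|a|^2+2b\Re(va)-\tfrac14sb^2+CW|x|^2+Cr^4 .
\]
By \eqref{eq:W}, each of $2|b||v||a|$ and $CW|x|^2$ is at most $sb^2/8+Cr|a|^2$. Fix $C_3$ large. By \eqref{eq:psd}, $F^{1/2}\leq C(2r-u)$. We obtain
\[
\Delta F\leq J:=\eps(Cr-cF^{1/2})-r|a|^2 .
\]
A first consequence is that $F_k\leq\max(F_m,Cr^2)\leq Crs_m$ for $m\leq k\leq n$. Next, $0\leq F_{k+1}\leq F_k+J$ and $J^2\leq Cr^4F\leq\eps rF$. Therefore
\begin{equation}\label{eq:F2}
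\Delta(F^2)\leq\eps F(Cr-cF^{1/2})-2rF|a|^2\leq C\eps r^3-2r|w|^2|a|^2 .
\end{equation}

Now let $Z=b^2+|v|^2$. Since $b_{k+1}=-(1+q)b-\Re((w+v)a)+O(\eps^2)$, the terms $2b\Re(va)$ cancel in $\Delta Z$:
\begin{align*}
\Delta Z&\leq2(q+q^2)b^2+2b\Re(wa)+2|w+v|^2|a|^2+r^2b^2+C\eps^2r\\
&\leq-\tfrac14sb^2+\frac Cs|w|^2|a|^2+4|v|^2|a|^2+C\eps^2r .
\end{align*}
With \eqref{eq:F2}, this gives, for some constant $C_4$,
\begin{equation}\label{eq:Z}
\Delta Z+\tfrac14sb^2\leq\frac{C\eps r^2}s-\frac{C_4}{rs}\Delta(F^2)+4|v|^2|a|^2 .
\end{equation}
We use three facts to sum this inequality. First, $Z_m,F_m\leq Crs_m$. Second, $\sum_k|a_k|^2\leq C$, by the equation of $u$. Third, if $G_k\geq0$ and the weights $\omega_k>0$ are nonincreasing, then $-\sum_{k=m}^{n-1}\omega_k\Delta G_k\leq\omega_mG_m$.

Dividing \eqref{eq:Z} by $s_k$, summing, and using $|v|^2/s\leq Cr$ gives the first bound in \eqref{eq:detached}. Summing \eqref{eq:Z} itself up to any $j\leq n$ gives
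\[
Z_j\leq Crs_m+Cr^2\sum_{k=m}^{n-1}\frac\eps{s_k}+4\sum_{k=m}^{j-1}|a_k|^2Z_k .
\]
The discrete Gronwall lemma and $F_n\leq Crs_m$ give the second bound in \eqref{eq:detached}.

\paragraph{Step 4: proof of (i) and (ii).} Suppose that $d_{k_1}>2R$. Let $m$ be the smallest index such that $d_k\geq R$ on $[m,k_1]$. Then $d_m\leq R+Cr^2$, and $-q\geq s$ on this interval. By \eqref{eq:d} and \eqref{eq:detached},
\[
d_{k_1}\leq R+Cr+14\theta_1^2R+\eps\sum_{|\eps k|\leq\theta_1}\Big(\frac{Cr^2}{s_k^2}-\chi(\eps k)_-\Big)_+ .
\]
If $\chi=0$, then $s_k=R$, and the last term is at most $Cr^2/R^2=CRA_1^{-3}$. If $\chi=1$, then $s_k\geq R+(\eps k)_+^2/2$. Treating $k<0$ and $k\geq0$ separately, the last term is at most
\[
C\frac{r^4}{R^4}+C\frac{r^2}{R^{3/2}}=CR\big(A_1^{-5}+A_1^{-5/2}\big).
\]
For large $A_1$ we get $d_{k_1}\leq3R/2$, a contradiction. Thus $k_1=k_*$, and $|d|,|\vartheta|\leq CR$ up to $k_*$.

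While $s_k\leq3R$, \eqref{eq:W} gives $W_k\leq CrR$. If $\chi=1$, let $m$ be the first index with $s_m>3R$, so that $s_m\leq4R$. From then on $-q=d+s-R\geq s/2$, by \eqref{eq:below}. Hence \eqref{eq:detached} gives
\[
W_k\leq C(rR+r^2R^{-1/2})\leq CR^2 .
\]
We have shown that $|y_k-y^\cf(\eps k)|\leq CR$ up to $k_*$. As $|y^\cf|\leq2\theta_1$, this forces $k_*=\lfloor\theta_1/\eps\rfloor$, and items (i) and (ii) follow.

\paragraph{Step 5: proof of (iii).} Let $\kappa\leq1/8$ be a small constant and $\delta_1=\kappa\eps^\alpha$. Let $N=\lfloor\kappa\eps^{-4/5}\rfloor$ if $\chi=1$, and $N=|k_0|$ if $\chi=0$. Suppose that $\|U_k\|\leq\delta_1$ for $-N\leq k\leq0$. We also have $|x_k|\leq r\leq\delta_1$. Proposition~\ref{prop:window} then applies with $y_*=0$. If $\chi=1$, we can take $\delta_2=\eps^{1/5}$, by (ii). If $\chi=0$, we can take $\delta_2=C\delta_1$, because $\tau_k=0$. In both cases \eqref{eq:window} fails for small $\kappa$.

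Thus $\|U_j\|>\delta_1$ for some $j\in[-N,0]$. At this index, $W_j^{1/2}\leq C(rR)^{1/2}=o(\eps^\alpha)$ and $q_j\leq r$. It follows that $d_j=-q_j\geq\delta_1/2$. By \eqref{eq:d} and \eqref{eq:below}, for all $j\leq k\leq k_*$,
\[
d_k\geq\tfrac12\kappa\eps^\alpha-\chi\kappa^2\eps^{2/5}-Cr\geq\tfrac14\kappa\eps^\alpha .
\]
This proves (iii) and completes the proof of Theorem~\ref{thm:upper}.\qed

\end{document}
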